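\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}

\begin{document}

\title{\bf A Short Verification Proof for Robust Reinsurance, Investment, and Surplus Allocation under Epstein--Zin Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\quad
In this paper, we give a short proof of the main theorem of Guo, Li and Zhou, which solves the robust control problem of an Epstein--Zin insurer facing an Ornstein--Uhlenbeck (O-U) risk premium. As in their theorem, risk aversion exceeds one, the elasticity of intertemporal substitution (EIS) satisfies the relation that linearizes the dynamic programming equation, and competing controls are assumed to have well-defined payoffs. A stopping argument and a smooth truncation show that the explicit candidate is a saddle point, with no growth bounds or further moment conditions on its competitors. The remaining coefficient restrictions, nonpositive correlation and fast mean reversion, serve only to show that the candidate itself is admissible. One Lyapunov function supplies the moment bound needed for this.

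\smallskip
\noindent{\bf Keywords:} Epstein--Zin preference; O-U process; Reinsurance; Robust control; Verification theorem

\smallskip
\noindent{\bf JEL Classification}\quad G22 $\cdot$ G11

\section{Introduction}

An insurer must decide how much risk to cede, how to invest, and how fast to distribute its surplus. The recursive utility of Duffie and Epstein \cite{DE} lets these decisions depend separately on risk aversion and on the EIS, and the penalty of Maenhout \cite{Mae} adds distrust of the model. In such problems it is often easier to find a candidate solution than to prove it optimal. The aggregator is not Lipschitz, the risk premium may be unbounded, and for risk aversion above one the value function is singular at zero wealth.

Kraft et al.\ \cite{KSS} proved a verification theorem under a one-sided Lipschitz condition and found a parameter relation that makes the dynamic programming equation linear. Pu and Zhang \cite{PZ} carried both results over to robust investors. Xing \cite{Xing} treated unbounded risk premia by backward equations when risk aversion and the EIS both exceed one. For insurers, Dadzie et al.\ \cite{DKN} solved a robust problem with a constant drift. Guo, Li and Zhou \cite[Theorem 4.3]{GLZ} obtained an explicit solution with an O-U drift. Their proof checks the hypotheses of the theorem of Pu and Zhang, so it needs integrability estimates for every admissible control. These involve asymptotic expansions, a further change of measure, two auxiliary O-U processes and Gaussian concentration, and some steps are referred to \cite{KSS,PZ}.

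A second line of work avoids estimates on competing controls by perturbation. Building on Davis and Norman \cite{DN}, Herdegen et al.\ \cite{HHJ1,HHJ2} added a small multiple of the candidate wealth and consumption to an arbitrary strategy. Gutekunst et al.\ \cite{GHH}, Bayraktar and Lawless \cite{BL}, and Tai \cite{Tai} extended this method to factor models, the last two with Epstein--Zin utility. These papers concern infinite horizons without model uncertainty. They are the closest to ours in method, and our truncation is a variant of their perturbation.

This paper reproves \cite[Theorem 4.3]{GLZ} in full. The argument is simpler than the earlier ones in three respects.

First, we perturb only the certainty equivalent of the candidate value, and we do so with a power of an exponential martingale. Consumption, penalty and payoff stay unchanged. Hence we need neither a theory of generalized utility processes nor any prior estimate on the candidate wealth. The verification theorem is proved from scratch in about half a page.

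Second, to apply that theorem we need only one algebraic identity and the martingale property of one family of stochastic exponentials. The latter holds because the O-U process is Gaussian under the reference measure. Nothing has to be estimated for competing controls.

Third, the moment condition for the candidate follows from a single application of It\^o's formula.

Section \ref{s2} states the verification theorem, Section \ref{s3} recalls the model, Section \ref{s4} states the main result, and Section \ref{s5} concludes. The Appendix contains the proofs, which use only textbook stochastic calculus.

\section{Assumptions and verification theorem}\label{s2}

Let $W$ be a multidimensional Brownian motion on a filtered probability space satisfying the usual conditions. Fix $t\le T$ and $p>0$. We write $\E_s$ for conditional expectation at time $s$ and $\mathcal E$ for the stochastic exponential started at time $t$. In the application, $w$ and $Y$ below are the candidate value and the payoff, both multiplied by $-p$.

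\begin{ass}\label{a1}
The process $w$ is continuous and strictly positive on $[t,T]$, $w_t$ is a constant, and
\begin{equation}\label{dw}
\mathrm dw_s=w_s\,(\mu_s\dd s-p\,z_s\cdot\mathrm dW_s).
\end{equation}
\end{ass}

\begin{ass}\label{a2}
The process $N$ is progressively measurable with $\E\int_t^T|N_s|\dd s<\infty$, the process $Y+\int_t^\cdot N_s\dd s$ is a right-continuous martingale, and $Y_T=w_T$.
\end{ass}

\begin{thm}[\textbf{Verification theorem}]\label{VT}
Let Assumptions \ref{a1} and \ref{a2} hold.
\begin{itemize}
\item[(a)] If $w\mu+N\le0$ on $\{w<Y\}$, then $w_t\ge Y_t$.
\item[(b)] Let $z^*$ be a process for which $Z=\mathcal E(-p\int z^*\cdot\mathrm dW)$ is a positive martingale on $[t,T]$. If
\[
w\mu+N\ge\tfrac12p(p+1)\,w\,|z-z^*|^2\quad\text{on }\{w>Y\},
\]
then $w_t\le Y_t$.
\end{itemize}
\end{thm}

\section{Model formulation and robust optimization}\label{s3}

\subsection{Model formulation}

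The model is that of \cite[Section 3]{GLZ}. Under the reference measure $\PP$, let $W=(W_1,W_2,W_3)$ be a Brownian motion. The insurer holds the amount $\pi$ in the risky asset, retains the proportion $q$ of claims, and distributes surplus at rate $c$. From $X_t=x>0$ and $m_t=m$, total wealth and the factor evolve by
\begin{align}
\mathrm dX_s&=\big[rX_s+\pi_s(\sigma m_s+a-r)+\lambda\mu_1\theta_1q_s-c_s\big]\dd s
+\sigma\pi_s\dd W_{1,s}+\sqrt{\lambda\mu_2}\,q_s\dd W_{3,s},\label{X}\\
\mathrm dm_s&=-\alpha m_s\dd s+\Sigma\cdot\mathrm dW_s,\qquad
\Sigma:=\beta\big(\rho_1,\sqrt{1-\rho_1^2},0\big).\label{m}
\end{align}
Here $a>r>0$, $\sigma,\alpha,\beta>0$ and $|\rho_1|\le1$. The positive constants $\lambda$, $\mu_1$, $\mu_2$ and $\theta_1$ are the claim intensity, the first two claim moments and the safety loading.

\begin{defi}
A \emph{strategy} is a progressively measurable triple $u=(\pi,q,c)$ with $q\ge0$, $c>0$ and $\int_t^T(\pi_s^2+q_s^2+c_s)\dd s<\infty$, whose wealth is positive on $[t,T]$.
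\end{defi}

It is convenient to set
\[
\bar m=\frac{a-r}{\sigma},\quad \nu=\theta_1\mu_1\sqrt{\frac{\lambda}{\mu_2}},\quad
\Lambda=(m+\bar m,0,\nu),\quad
\zeta=\frac{(\sigma\pi,0,\sqrt{\lambda\mu_2}\,q)}{X},\quad \tilde c=\frac cX .
\]
The insurer has risk aversion $\gamma>1$, EIS $0<\varphi\ne1$ and time preference $\delta>0$. Its aggregator is
\[
f(c,J)=\frac{\delta(1-\gamma)J}{1-1/\varphi}
\left[\left(\frac{c}{((1-\gamma)J)^{1/(1-\gamma)}}\right)^{1-1/\varphi}-1\right],\qquad J<0 .
\]

\subsection{Robust optimization problem}

A \emph{distortion} is an $\mathbb R^3$-valued process $\xi$ for which $\mathcal E(-\int\xi\cdot\mathrm dW)$ is the density process of a measure $\Q^\xi$ equivalent to $\PP$. Then $W^\xi=W+\int_t^\cdot\xi_s\dd s$ is a $\Q^\xi$-Brownian motion, and
\begin{equation}\label{Qdyn}
\frac{\mathrm dX}{X}=\big[r-\tilde c+\zeta\cdot(\Lambda-\xi)\big]\dd s+\zeta\cdot\mathrm dW^\xi,\qquad
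\mathrm dm=-(\alpha m+\Sigma\cdot\xi)\dd s+\Sigma\cdot\mathrm dW^\xi .
\end{equation}
Let $\Phi\ge0$ be the ambiguity aversion, and let $v(s,x,m)$ be a negative function that scales the penalty.

\begin{defi}
A \emph{payoff} of $(u,\xi)$ is a negative right-continuous process $J=J(u,\xi)$ with
\begin{equation}\label{J}
J_s=\E^{\Q^\xi}_s\left[\int_s^T\Big(f(c_\tau,J_\tau)+\frac{(1-\gamma)v(\tau,X_\tau,m_\tau)}{2\Phi}|\xi_\tau|^2\Big)\dd\tau+\frac{X_T^{1-\gamma}}{1-\gamma}\right]
\end{equation}
for $s\in[t,T]$, where the integrand is $\mathrm d\tau\otimes\Q^\xi$-integrable and the terminal term is $\Q^\xi$-integrable.
\end{defi}

If $\Phi=0$, only $\xi=0$ is allowed, and every term with $\Phi$ in the denominator is read as zero. Given a set $\mathcal U_t$ of strategies and a set $\mathcal V_t$ of distortions, the problem is to find $v$ such that
\[
\text{(PR)}\qquad v(t,x,m)=\sup_{u\in\mathcal U_t}\,\inf_{\xi\in\mathcal V_t}J_t(u,\xi).
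\]
In \cite{GLZ}, $\mathcal U_t$ consists of feedback strategies and $\mathcal V_t$ of distortions adapted to the filtration of $W^\xi$. We do not need these restrictions. We keep the following hypothesis of their theorem, which is condition (i) of \cite[Proposition 3.1]{GLZ} without the uniqueness requirement.

\begin{ass}\label{exist}
Every pair in $\mathcal U_t\times\mathcal V_t$ has a payoff.
\end{ass}

\section{The robust optimal strategy}\label{s4}

From now on, $p=\gamma-1>0$ and $R=\gamma+\Phi$. The next condition is \cite[Assumption 4.1]{GLZ}, which goes back to \cite{KSS,PZ}.

\begin{ass}\label{kphi}
The EIS $\varphi>0$ and the exponent $k$ are given by
\[
\varphi=2-R+\frac{(R-1)^2}{R}\rho_1^2,\qquad
\frac1k=1+\frac\Phi p-\frac{(R-1)^2}{pR}\rho_1^2 .
\]
\end{ass}

Since $\rho_1^2\le1$, we have $\varphi\le1/R\le1/\gamma$. It follows that
\begin{equation}\label{rel}
k(1-\varphi)=p,\qquad k>0,\qquad 0<k\varphi\le1 .
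\end{equation}
In particular $f(0,\cdot)=-\infty$. Also, nonnegative wealth is absorbed at zero, where the terminal utility is $-\infty$. So the requirements $c>0$ and $X>0$ exclude no control with a finite payoff.

We now write the candidate of \cite{GLZ} in this notation. It has the exponential-quadratic form familiar from Kim and Omberg \cite{KO} and Wachter \cite{Wac}. Put
\begin{gather*}
\kappa=\alpha+\frac{R-1}{R}\beta\rho_1,\qquad b_0=\frac{p}{2kR},\qquad \Delta=2\sqrt{\kappa^2+2\beta^2b_0},\\
H_1(m)=-\frac pk\Big(r+\frac{|\Lambda|^2}{2R}\Big)-\delta\varphi,\qquad
H_2(m)=-\alpha m-(\kappa-\alpha)(m+\bar m),
\end{gather*}
and, for $0\le t\le s\le T$,
\begin{equation}\label{ABC}
\begin{aligned}
C(t,s)&=\frac{2b_0\,(e^{\Delta(s-t)}-1)}{(\Delta+2\kappa)e^{\Delta(s-t)}+\Delta-2\kappa},\\
B(t,s)&=2\bar m\int_t^s\big[b_0-(\kappa-\alpha)C(\tau,s)\big]\,
e^{-\int_t^\tau(\kappa+2\beta^2C(\tau',s))\dd\tau'}\dd\tau,\\
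A(t,s)&=\int_t^s\Big[\tfrac12\beta^2B^2-\beta^2C+(\kappa-\alpha)\bar mB\Big](\tau,s)\dd\tau+H_1(0)(s-t).
\end{aligned}
\end{equation}
With $h(t,m;s)=e^{A(t,s)-B(t,s)m-C(t,s)m^2}$, define
\begin{equation}\label{v}
g(t,m)=\delta^\varphi\int_t^Th(t,m;s)\dd s+h(t,m;T),\qquad
v(t,x,m)=\frac{x^{1-\gamma}}{1-\gamma}\,g(t,m)^k .
\end{equation}
Writing $y=-kg_m/(pg)$, the candidate controls are $u^*=(\pi^*,q^*,c^*)$ and $\xi^*$, where
\begin{gather}
\pi^*=\frac{m+\bar m-(R-1)\beta\rho_1y}{R\sigma}\,X,\qquad
q^*=\frac{\theta_1\mu_1}{R\mu_2}\,X,\qquad
c^*=\frac{\delta^\varphi}{g}\,X,\label{u*}\\
\xi^*=\Phi z^*,\qquad
z^*=\Big(\frac{m+\bar m+\beta\rho_1y}{R},\ \beta\sqrt{1-\rho_1^2}\,y,\ \frac\nu R\Big).\label{xi*}
\end{gather}

The admissible class $\mathcal A_t$ of \cite{GLZ} consists of the pairs for which $q/X$ is constant, $\xi_2$ is bounded above,
\begin{gather*}
\tilde c\le\frac1{T-s}+b_0m^2+b_1|m|+b_2,\qquad |\pi/X|\le D_1|m|+D_2,\qquad 0\le q/X\le D_3,\\
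|\xi_1|\le D_4|m|+D_5,\qquad 0\le\xi_3\le D_6
\end{gather*}
with suitable constants $b_1,b_2,D_1,\dots,D_6$, and
\[
\E^{\Q^\xi}[X_s^{-\ell}]\le K(T-s)^{-\ell}\quad\text{on $[t,T]$, for some $K$ and some $\ell>2p$.}\tag{M}
\]
Of their coefficient conditions (H1)--(H3), besides $\gamma>1$, we use only the sign of $\rho_1$ from (H1) and the inequality (H3):
\begin{itemize}
\item[(H)] $\rho_1\le0$, and for $\ell=\overline k\,p$ with some $\overline k>2$,
\[
\alpha>16\,\ell\beta^2T\Big(\frac{2k+p\sigma}{kR\sigma}+\frac{2\Phi+\ell+1}{R^2}\Big)-\frac{(\ell+\Phi)\beta\rho_1}{R}.
\]
\end{itemize}

\begin{thm}\label{main}
Let $\gamma>1$, let Assumption \ref{kphi} hold, and let $v$ be given by \eqref{v}.
\begin{itemize}
\item[(a)] $u^*$ is a feedback strategy, and $\xi^*$ is a distortion adapted to the filtration of $W^{\xi^*}$. For every strategy $u$ and every distortion $\xi$,
\begin{equation}\label{saddle}
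J_t(u,\xi^*)\le v(t,x,m)\le J_t(u^*,\xi),
\end{equation}
each inequality holding whenever the payoff in it exists. Consequently, for all sets $\mathcal U_t\ni u^*$ and $\mathcal V_t\ni\xi^*$ satisfying Assumption \ref{exist}, the pair $(u^*,\xi^*)$ is optimal for (PR) and
\[
v(t,x,m)=J_t(u^*,\xi^*)=\sup_{u\in\mathcal U_t}\inf_{\xi\in\mathcal V_t}J_t(u,\xi)
=\inf_{\xi\in\mathcal V_t}\sup_{u\in\mathcal U_t}J_t(u,\xi).
\]
\item[(b)] If (H) also holds, then $(u^*,\xi^*)\in\mathcal A_t$, and $v(s,X_s,m_s)$ is a payoff of this pair.
\end{itemize}
\end{thm}

\begin{rem}
Theorem \ref{main} contains \cite[Theorem 4.3]{GLZ}. It does not use (H2) or the upper bound on $\gamma$ in (H1), and competitors need not lie in $\mathcal A_t$. Two details of \cite{GLZ} differ from what follows. Their equation (4.6) is printed without the term $\delta^\varphi$ of \eqref{pde} below. Step 3 of their proof uses a bound $g\le M_g(T-t)$, which fails near $T$ because $g(T,\cdot)=1$. We need no such bound.
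\end{rem}

\begin{rem}\label{prod}
Condition (M) appears to couple the two players. Suppose, however, that (H) holds, that $|\xi_2|$ is bounded, and that $D_1=1/(R\sigma)$ and $D_4=\Phi/R$, which are the growth rates of the candidate. Then Step 5 of the proof shows that (M) follows from the other conditions defining $\mathcal A_t$.
\end{rem}

\section{Conclusion}\label{s5}

For $\gamma>1$ and under the linearizing relation for the EIS, the candidate of Guo, Li and Zhou satisfies the saddle inequalities against all controls whose payoff exists. The reason is that a deviation in risk exposure costs a quadratic term in the drift, and this term covers the It\^o correction created by the truncation. Restrictions on correlation and mean reversion enter only when the candidate is shown to be admissible.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix}

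\subsection*{Proof of Theorem \ref{VT}:}

As is usual in comparison arguments, we stop when the two processes first meet.

(a) Let $\tau=\inf\{s\ge t:w_s\ge Y_s\}$. Then $\tau\le T$, $w_\tau\ge Y_\tau$, and $w<Y$ on $[t,\tau)$. Stopped at $\tau$, the process $w+\int_t^\cdot N\dd s$ is a local supermartingale. It is bounded below by the integrable variable $-\int_t^T|N|\dd s$, so Fatou's lemma and optional sampling give
\[
w_t\ge\E_t\Big[w_\tau+\int_t^\tau N\dd s\Big]\ge\E_t\Big[Y_\tau+\int_t^\tau N\dd s\Big]=Y_t .
\]

(b) Let $\tau=\inf\{s\ge t:w_s\le Y_s\}$. For $\varepsilon>0$, set
\[
U=w^{-1/p},\qquad V=Z^{-1/p},\qquad \eta=\frac{U}{U+\varepsilon V},\qquad
w^\varepsilon=(U+\varepsilon V)^{-p}=\eta^pw .
\]
Thus $0<w^\varepsilon\le\min\{w,\varepsilon^{-p}Z\}$.

If $\mathrm dS/S=b\dd s+\varsigma\cdot\mathrm dW$, then the relative drift of $S^{-p}$ (its drift divided by its value) is $-pb+\frac12p(p+1)|\varsigma|^2$. For $S=U$ we have $\varsigma=z$, and this expression equals $\mu$. For $S=V$ we have $\varsigma=z^*$, and it equals $0$. For $S=U+\varepsilon V$, the pair $(b,\varsigma)$ is the average of the previous two with weights $\eta$ and $1-\eta$. Since
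\[
|\eta z+(1-\eta)z^*|^2=\eta|z|^2+(1-\eta)|z^*|^2-\eta(1-\eta)|z-z^*|^2,
\]
the drift of $w^\varepsilon$ is
\[
\eta^{p+1}w\Big[\mu-\tfrac12p(p+1)(1-\eta)|z-z^*|^2\Big].
\]
By hypothesis, this is at least $-\eta^{p+1}N$ on $[t,\tau)$. So $w^\varepsilon+\int_t^\cdot\eta^{p+1}N\dd s$, stopped at $\tau$, is a local submartingale. Its absolute value is at most $\varepsilon^{-p}Z+\int_t^T|N|\dd s$, which is uniformly integrable over stopping times. It is therefore a submartingale. As $w^\varepsilon_\tau\le w_\tau\le Y_\tau$,
\[
w^\varepsilon_t\le\E_t\Big[Y_\tau+\int_t^\tau\eta^{p+1}N\dd s\Big].
\]
When $\varepsilon\downarrow0$, we have $\eta\uparrow1$, and dominated convergence gives $w_t\le\E_t[Y_\tau+\int_t^\tau N\dd s]=Y_t$.
\qed

\subsection*{Proof of Theorem \ref{main}:}

Steps 1--3 prove (a), and Steps 4--5 prove (b). The finite constant $K$ may change from one occurrence to the next.

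\medskip
\noindent\textbf{Step 1: The candidate is well defined.}
The denominator of $C$ is positive because $\Delta>2|\kappa|$. The functions \eqref{ABC} are smooth, vanish at $t=s$, and satisfy
\begin{align*}
C_t&=2\beta^2C^2+2\kappa C-b_0,\\
B_t&=(\kappa+2\beta^2C)B+2(\kappa-\alpha)\bar mC-2b_0\bar m,\\
A_t&=-\tfrac12\beta^2B^2+\beta^2C-(\kappa-\alpha)\bar mB-H_1(0).
\end{align*}
Since $H_1(m)=H_1(0)-2b_0\bar mm-b_0m^2$, these equations say that the coefficients of $m^2$, $m$ and $1$ in $(h_t+H_1h+H_2h_m+\frac12\beta^2h_{mm})/h$ vanish. Hence $g>0$ solves
\begin{equation}\label{pde}
g_t+H_1g+H_2g_m+\tfrac12\beta^2g_{mm}+\delta^\varphi=0,\qquad g(T,m)=1 .
\end{equation}
Under \eqref{u*}, equation \eqref{X} is linear and homogeneous with continuous coefficients. Its unique solution is positive, so $u^*$ is a strategy.

From $h_m=-(B+2Cm)h$ we get $|y|+|z^*|\le K(1+|m|)$. Under $\PP$, the variables $m_s$ are Gaussian with bounded means and variances. For any constant $j$ and any interval $I\subset[t,T]$ of sufficiently small length $|I|$, Jensen's inequality therefore gives
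\[
\E^\PP\exp\Big(\frac{j^2}{2}\int_I|z^*_s|^2\dd s\Big)\le\sup_{s\in[t,T]}\E^\PP\exp\Big(\frac{j^2|I|}{2}|z^*_s|^2\Big)<\infty .
\]
A stochastic exponential is a martingale if Novikov's condition holds on each interval of a finite partition \cite[Corollary 3.5.14]{KS}. So $M^{(j)}=\mathcal E(-j\int z^*\cdot\mathrm dW)$ is a $\PP$-martingale for every $j$. Taking $j=\Phi$ shows that $\xi^*$ is a distortion. By Bayes' rule,
\begin{equation}\label{Z}
Z:=\mathcal E\Big(-p\int z^*\cdot\mathrm dW^{\xi^*}\Big)=\frac{M^{(\Phi+p)}}{M^{(\Phi)}}
\quad\text{is a $\Q^{\xi^*}$-martingale.}
\end{equation}
For $\xi=\xi^*$, the equation for $m$ in \eqref{Qdyn} has a locally Lipschitz drift of linear growth. Thus $m$, and with it $\xi^*$, is adapted to the filtration of $W^{\xi^*}$, and all $\Q^{\xi^*}$-moments of $m_s$ are bounded on $[t,T]$.

\medskip
\noindent\textbf{Step 2: A drift identity.}
Take any pair $(u,\xi)$ and put $w_s=-p\,v(s,X_s,m_s)=X_s^{-p}g(s,m_s)^k$. By \eqref{Qdyn} and It\^o's formula, \eqref{dw} holds with the Brownian motion $W^\xi$, with $z=\zeta+y\Sigma$, and with
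\[
\mu=p\Big[\tilde c-r-\zeta\cdot\Lambda+\frac{|\zeta|^2}2+z\cdot\xi+\frac p2|z|^2-\frac{p}{2k}\beta^2y^2\Big]
+\frac kg\Big(g_t-\alpha mg_m+\frac{\beta^2}2g_{mm}\Big).
\]
The strategy $u^*$ corresponds to
\[
\tilde c^*=\delta^\varphi/g,\qquad R\zeta^*=\Lambda-\big((R-1)\beta\rho_1y,\,0,\,0\big),
\]
and $\zeta^*+y\Sigma$ is the vector $z^*$ of \eqref{xi*}. Substituting \eqref{pde} and writing $p=(R-1)-\Phi$ in the coefficient of $|z|^2$, we obtain
\[
\mu=p\tilde c-k\tilde c^*+k\varphi\delta+p\Big[z\cdot\xi-\frac\Phi2|z|^2+G\Big],
\]
where
\[
G=\frac{|\zeta|^2}2-\zeta\cdot\Lambda+\frac{R-1}2|z|^2+\frac{|\Lambda|^2}{2R}
-\frac{R-1}R\beta\rho_1y\Lambda_1-\frac p{2k}\beta^2y^2=\frac R2|\zeta-\zeta^*|^2 .
\]
The last equality uses $|z|^2=|\zeta|^2+2\beta\rho_1y\zeta_1+\beta^2y^2$ and $p/k=R-1-(R-1)^2\rho_1^2/R$.

By \eqref{rel}, the function
\[
F(c,w):=-pf(c,-w/p)=k\varphi\delta\big(c^{1-1/\varphi}w^{1-1/(k\varphi)}-w\big)
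\]
is decreasing in $w>0$. At $w=X^{-p}g^k$ it satisfies $F(c,w)/w=k\varphi\big[\tilde c^{\,1-1/\varphi}(\tilde c^*)^{1/\varphi}-\delta\big]$. Since $\zeta-\zeta^*=z-z^*$, we arrive at
\begin{equation}\label{key}
\mu+\frac{F(c,w)}w-\frac p{2\Phi}|\xi|^2=\Gamma+\frac{pR}2|z-z^*|^2-\frac p{2\Phi}|\xi-\Phi z|^2,
\end{equation}
where
\[
\Gamma=k\big[(1-\varphi)\tilde c+\varphi\,\tilde c^{\,1-1/\varphi}(\tilde c^*)^{1/\varphi}-\tilde c^*\big].
\]
The weighted arithmetic--geometric mean inequality gives $\Gamma\ge0$, with equality at $\tilde c=\tilde c^*$.

\medskip
\noindent\textbf{Step 3: The saddle inequalities.}
Let $J$ be a payoff of $(u,\xi)$, and set
\[
Y=-pJ,\qquad N=F(c,Y)-\frac p{2\Phi}|\xi|^2w .
\]
By \eqref{J} and $g(T,\cdot)=1$, Assumption \ref{a2} holds under $\Q^\xi$.

Let $u=u^*$, so that $\Gamma=0$ and $z=z^*$. On $\{w<Y\}$ we have $F(c,Y)\le F(c,w)$, and \eqref{key} gives $w\mu+N\le0$. Theorem \ref{VT}(a) yields $w_t\ge Y_t$, that is, $v(t,x,m)\le J_t(u^*,\xi)$.

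Let instead $\xi=\xi^*=\Phi z^*$. On $\{w>Y\}$ we have $F(c,Y)\ge F(c,w)$, and \eqref{key} gives
\[
w\mu+N\ge\tfrac12p(R-\Phi)\,w|z-z^*|^2=\tfrac12p(p+1)\,w|z-z^*|^2 .
\]
By \eqref{Z}, Theorem \ref{VT}(b) yields $w_t\le Y_t$, that is, $J_t(u,\xi^*)\le v(t,x,m)$.

This proves \eqref{saddle}. Under Assumption \ref{exist} it follows that $J_t(u^*,\xi^*)=v$ and $\inf\sup J_t\le v\le\sup\inf J_t$. As $\sup\inf\le\inf\sup$ always holds, part (a) is proved.

\medskip
\noindent\textbf{Step 4: Growth of the candidate controls.}
Assume (H) from now on, and define
\[
\Theta=\ell\Big(2b_0+\frac{2\Phi+\ell+1}{R^2}\Big),\qquad
\bar\alpha=\alpha-\frac{(\ell+\Phi)\beta|\rho_1|}R .
\]
Condition (H) and $\ell>p$ imply
\begin{equation}\label{H}
\kappa\ge\bar\alpha>16\beta^2T\Theta,\qquad \ell/R\le\Theta .
\end{equation}
By \eqref{ABC}, $|A|+|B|\le K(s-t)$ and $C\ge2\epsilon(s-t)$ for some $\epsilon>0$. Since $\kappa>0$, the equation for $C$ gives $C\le b_0(s-t)$. Therefore
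\[
e^{-(s-t)P}\le h(t,m;s)\le Ke^{-\epsilon(s-t)m^2},\qquad P:=b_0m^2+K(1+|m|),
\]
where we take $K\ge\delta^\varphi$. Integrating these bounds, as in \cite{KSS,GLZ}, we get
\begin{equation}\label{gb}
K\ge g\ge\frac{\delta^\varphi}P\big(1-e^{-(T-t)P}\big)+e^{-(T-t)P}\ge\frac{\delta^\varphi}P .
\end{equation}
Next, $|h_m|\le K(s-t)(1+|m|)h$. If $(s-t)|m|\le1$, this is at most $Kh$. Otherwise it is at most $K(1+|m|)e^{-\epsilon|m|}\le K/P$. Thus $|g_m|\le K(g+1/P)\le Kg$ by \eqref{gb}, so $y$ is bounded. Consequently, the pair $(u^*,\xi^*)$ satisfies
\begin{equation}\label{growth}
\tilde c\le P,\qquad |\zeta_1|\le\frac{|m|}R+K,\qquad |\xi_1|\le\frac{\Phi|m|}R+K,\qquad
|\zeta_3|+|\xi_2|+|\xi_3|\le K .
\end{equation}
Moreover, $q^*/X$ and $\xi_3^*$ are nonnegative constants. This gives every condition of $\mathcal A_t$ except (M).

\medskip
\noindent\textbf{Step 5: Condition (M) and the payoff of the candidate.}
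We use the classical Lyapunov function method. For any pair satisfying \eqref{growth}, let
\[
L_s=X_s^{-\ell}e^{\chi(s)m_s^2},\qquad \chi(s)=2\Theta(T-s).
\]
By \eqref{Qdyn}, \eqref{growth} and \eqref{H}, the relative drift of $L$ under $\Q^\xi$ is
\begin{align*}
&\ell\Big[\tilde c-r-\zeta\cdot(\Lambda-\xi)+\frac{\ell+1}2|\zeta|^2\Big]-2\Theta m^2
-2\chi m\big[\alpha m+\Sigma\cdot(\xi+\ell\zeta)\big]+\beta^2\chi+2\beta^2\chi^2m^2\\
&\qquad\le\Big[\frac\Theta2+\frac\ell R-2\Theta-2\chi(\bar\alpha-\beta^2\chi)\Big]m^2+K(1+|m|)
\le-\frac\Theta2m^2+K(1+|m|).
\end{align*}
The right-hand side is bounded above by a constant $K_0$. So $e^{-K_0s}L_s$ is a positive local supermartingale, hence a supermartingale. For every stopping time $\tau$ with values in $[t,T]$,
\begin{equation}\label{mom}
\E^{\Q^\xi}[X_\tau^{-\ell}]\le\E^{\Q^\xi}[L_\tau]\le e^{K_0T}L_t .
\end{equation}
This implies (M), so $(u^*,\xi^*)\in\mathcal A_t$. If only $\tilde c\le P+1/(T-s)$ is known, the same computation applies to $(T-s)^\ell L_s$ and still gives (M). This justifies Remark \ref{prod}.

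Finally, take $(u,\xi)=(u^*,\xi^*)$ and
\[
N=F(c^*,w)-\frac p{2\Phi}|\xi^*|^2w=\Big[k\varphi(\tilde c^*-\delta)-\frac{p\Phi}2|z^*|^2\Big]w .
\]
By \eqref{key}, $w+\int_t^\cdot N\dd s$ is a local $\Q^{\xi^*}$-martingale. By \eqref{gb}, \eqref{mom} and $\ell>2p$, the variables $w_\tau$ are bounded in $L^2(\Q^{\xi^*})$. Since $|N|\le K(1+m^2)w$, the Cauchy--Schwarz inequality and the moment bounds of Step 1 give $\E^{\Q^{\xi^*}}\int_t^T|N|\dd s<\infty$. The local martingale is therefore a martingale. This is equation \eqref{J} for $J_s=-w_s/p=v(s,X_s,m_s)$, and part (b) is proved.
\qed

\end{document}
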